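\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,stmaryrd,hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\zz}{\boldsymbol{\zeta}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\JJ}{\mathbf{J}}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\Pj}{\boldsymbol{\Pi}}
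\newcommand{\Kr}{\llbracket\K\rrbracket_r}
\newcommand{\Gn}{\mathbf{G}_{(r)}^{nys}}
\newcommand{\Go}{\mathbf{G}_{(r)}^{opt}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\order}{\mathcal{O}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title{The Standard Fixed-Rank Nystr\"om Method with Optimal Landmark Points: Sharp Limits of Oversampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard Nystr\"om method builds a rank-$r$ approximation of an $n\times n$ kernel matrix from $m$ landmark points by truncating the $m\times m$ inner matrix. For given in-sample landmark points, truncating the whole approximation is known to be at least as accurate in the trace norm. We ask whether a better choice of landmark points can make up for the standard truncation. In the worst case it cannot. With the best $m$ columns, the worst-case ratio of the trace norm error to the optimal error tends to $r+1$ whenever $m/n\to0$. This is the ratio obtained with no oversampling at all. Once $m\geq n/r$, the ratio is asymptotic to $n/m$. Out-of-sample landmark points do not change the picture: for the Gaussian kernel, we construct data sets in $\R^3$ on which any $m$ points of $\R^3$ lose a factor of nearly $\min\{r-14,\,n/(4m)\}$, in every unitarily invariant norm. On all of these instances, truncating the whole approximation is optimal with $r+1$ landmark points.
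\end{abstract}

\section{Introduction}\label{sec:intro}
Kernel machines access data points $\x_1,\ldots,\x_n\in\R^p$ through the symmetric positive semidefinite (SPSD) matrix with entries
\[
K_{ij}=\kappa(\x_i,\x_j)=\langle\Phi(\x_i),\Phi(\x_j)\rangle,
\]
where $\Phi$ is the feature map of the kernel $\kappa$. For large $n$, one would like to replace $\K$ by its best rank-$r$ approximation $\Kr$ without ever forming $\K$. The Nystr\"om method \cite{WS} approximates $\Kr$ from landmark points $\z_1,\ldots,\z_m$ and the matrices with entries $C_{ij}=\kappa(\x_i,\z_j)$ and $W_{ij}=\kappa(\z_i,\z_j)$. The landmark points may be in-sample, that is, taken from the data, or out-of-sample, as K-means centroids are \cite{ZTK}.

It is usual to oversample, so that $m>r$, and the rank must then be reduced. The \emph{standard} and \emph{modified} methods return, respectively,
\[
\Gn=\CC\llbracket\WW\rrbracket_r^\dagger\CC^T
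\qquad\text{and}\qquad
\Go=\llbracket\CC\WW^\dagger\CC^T\rrbracket_r .
\]
Pourkamali-Anaraki and Becker \cite{PB} proved that, for the same in-sample landmark points, $\Go$ is never worse than $\Gn$ in the trace norm. They also showed that an additional landmark point can make $\Gn$ much worse.

This comparison leaves the standard method a defense. Its landmark points could be chosen to suit its truncation. In the example that separates the two methods in \cite{PB}, discarding one landmark point makes the standard method optimal. We therefore ask: \emph{how accurate is the standard method when it is given the best possible landmark points?} For $r\leq m<n$, define
\[
\rho(n,m,r)=\sup_{\K}\;\min_{\text{at most $m$ columns}}\;\frac{\|\K-\Gn\|_*}{\|\K-\Kr\|_*},
\]
where $\K$ ranges over the $n\times n$ SPSD matrices of rank greater than $r$. Using only $r$ columns gives $\rho\leq r+1$ \cite{DRVW}. For the modified method, the corresponding ratio is $1+\order(r/m)$ for large $m/r$, uniformly in $n$, by the results of \cite{BDM} applied to $\K^{1/2}$. We show that $\rho$ behaves like $\min\{r,n/m\}$ instead.

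\subsection{Contributions}
The results of this paper are as follows.
\begin{enumerate}
\item Theorem \ref{thm:upper} bounds the error ratio of the standard method by $1/\beta$, where $\sqrt\beta$ is the smallest singular value of the sampled rows of the $r$ leading eigenvectors. No eigenvalue gap is assumed, and the constant $1$ is best possible.
\item Theorem \ref{thm:lower} gives lower bounds that hold for every choice of columns. As a result, for fixed $r$, we have $\rho\to r+1$ if $m/n\to0$, and $\rho\to1/\theta$ if $m/n\to\theta\geq1/r$ (Corollary \ref{cor:rho}).
\item Theorem \ref{thm:gauss} gives the lower bound $\min\{r-14,\,n/(4m)\}$ for the Gaussian kernel and arbitrary out-of-sample landmark points. Its proof rests on a rigidity property (Lemma \ref{lem:rigid}): on certain small grids, landmark points with a bounded error ratio must collapse onto the data points.
\end{enumerate}

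We are not aware of earlier work on $\rho$. The known trace norm lower bounds for column selection and Nystr\"om approximation \cite{BDM,GS,WZ} use only the span of the selected columns. They are about $1+r/m$ and tend to $1$ as $m$ grows. Wang, Gittens and Mahoney \cite{WGM} prove a $1+\varepsilon$ bound for the modified method and note that none is known for the standard one. Our results rule out such a bound with $m$ depending only on $r$ and $\varepsilon$.

We study the method as defined in \cite{PB}, in which landmark points carry no weights. If columns may be rescaled before truncation, then $\order(r/\varepsilon^2)$ of them give the ratio $1+\varepsilon$ \cite{CEMMP}, so our lower bounds show that this rescaling is indispensable. A related failure of one unweighted sampling scheme in least squares appears in \cite{DWH}. On the side of upper bounds, the closest work is by Hamm and Huang \cite[Theorem 4.9]{HH}. Applied to $\K^{1/2}$, it gives the order $1/\beta$ of Theorem \ref{thm:upper} with a larger constant.

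\subsection{Paper Organization}
Section \ref{sec:notation} fixes notation and quotes two subset selection results. Section \ref{sec:standard} describes the standard method in feature space and works through an example. In-sample landmark points are treated in Section \ref{sec:theory} and out-of-sample ones in Section \ref{sec:out}. Section \ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}\label{sec:notation}
We mostly use the notation of \cite{PB}. The trace and spectral norms are $\|\cdot\|_*$ and $\|\cdot\|_2$, the eigenvalues of an SPSD matrix are $\lambda_1\geq\lambda_2\geq\cdots$, and $\preceq$ is the semidefinite order. The columns of $\UU_r\in\R^{n\times r}$ are $r$ leading orthonormal eigenvectors of $\K$, and $\JJ_k$ is the $k\times k$ matrix of ones. A \emph{sampling matrix} $\PP$ consists of distinct columns of the identity, and it gives $\CC=\K\PP$ and $\WW=\PP^T\K\PP$.

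If $\rank(\WW)\leq r$, then $\llbracket\WW\rrbracket_r=\WW$. If eigenvalues of $\WW$ are tied, our results hold for every choice of leading eigenvectors. Our lower bounds also allow landmark points to be repeated. They concern matrices $\K$ of rank $r+1$, and they bound $\|\K-\Gn\|_2/\lambda_{r+1}(\K)$. Since $\K-\Kr$ then has rank one, they bound the error ratio in every unitarily invariant norm.

The first part of the next lemma is due to Deshpande, Rademacher, Vempala and Wang \cite{DRVW}, applied to $\K^{1/2}$. The second is due to Kozyrev and Osinsky \cite[Theorem 1 and Eq.~(3)]{KO}.

\begin{lem}\label{lem:known}
(a) Every SPSD matrix $\K$ has $r$ columns for which $\|\K-\CC\WW^\dagger\CC^T\|_*\leq(r+1)\|\K-\Kr\|_*$.

(b) If $\UU\in\R^{n\times r}$ has orthonormal columns and $r\leq m<n$, then some sampling matrix $\PP$ with at most $m$ columns satisfies $\lambda_r(\UU^T\PP\PP^T\UU)\geq(\sqrt m-\sqrt{r-1})^2/n$.
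\end{lem}

\section{The Standard Nystr\"om Method in Feature Space}\label{sec:standard}
The standard method performs uncentered principal component analysis on the landmark points and projects the data onto the result. For in-sample points this formulation is in \cite[Section 5]{PB}, and the general case is no different.

\begin{lem}\label{lem:feature}
Let $\MM=\sum_j\Phi(\z_j)\Phi(\z_j)^T$. There is an orthogonal projector $\Pj$ onto $\min\{r,\rank(\MM)\}$ leading eigenvectors of $\MM$ such that $\K-\Gn$ is the Gram matrix of the vectors $(\eye-\Pj)\Phi(\x_i)$. In particular, if $\Pj g=0$ and $g\neq0$, then
\begin{equation}\label{eq:test}
\|\K-\Gn\|_2\geq\sum_{i=1}^n\frac{\langle g,\Phi(\x_i)\rangle^2}{\|g\|^2}.
\end{equation}
\end{lem}
\begin{proof}
Let $\mathbf{X}$ and $\mathbf{Z}$ have columns $\Phi(\x_i)$ and $\Phi(\z_j)$, so that $\CC=\mathbf{X}^T\mathbf{Z}$, $\WW=\mathbf{Z}^T\mathbf{Z}$ and $\MM=\mathbf{Z}\mathbf{Z}^T$. The singular value decomposition of $\mathbf{Z}$ shows that $\Pj=\mathbf{Z}\llbracket\WW\rrbracket_r^\dagger\mathbf{Z}^T$ is a projector of the stated kind. Hence $\K-\Gn=\mathbf{X}^T(\eye-\Pj)\mathbf{X}$. Finally, $\eye-\Pj\succeq gg^T/\|g\|^2$.
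\end{proof}

The matrix $\MM$ does not record how many data points each landmark point represents. The next example exploits this.

\begin{exa}\label{exa}
Let $n=1000$ and $r=2$, and consider the block diagonal matrix
\[
\K=\begin{bmatrix}100&-99\\-99&100\end{bmatrix}\oplus\frac{1}{499}\JJ_{998}.
\]
Its nonzero eigenvalues are $199$, $2$ and $1$, so the optimal error is $1$. Select at most $500$ columns. If one of the first two is left out, the error is at least $100-99^2/100=1.99$. If both are selected, the second block contributes an eigenvalue of at most $498/499$ to $\WW$. The truncation discards it, and the error is $2$. Thus half of the columns are not enough for the standard method to beat $1.99$. The modified method is optimal with the first three.
\end{exa}

\section{Main Theoretical Results}\label{sec:theory}
We begin with a guarantee for an arbitrary set of distinct columns.

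\begin{thm}[A sharp guarantee for standard Nystr\"om]\label{thm:upper}
Let $\K$ be SPSD with $\rank(\K)>r$, and let $\PP$ be a sampling matrix with $\UU_r^T\PP\PP^T\UU_r\succeq\beta\eye$ for some $\beta>0$. Put $\tau=\|\K-\Kr\|_*$ and $\tau_\PP=\trace\big(\PP^T(\K-\Kr)\PP\big)$. Then
\[
\|\K-\Gn\|_*\leq\min\Big\{\frac{\tau}{\beta},\;\tau+\frac{\tau_\PP}{\beta}\Big\}.
\]
\end{thm}
\begin{proof}
By continuity we may assume $\beta<1$. Take the columns of $\K^{1/2}$ as feature vectors. Then $\MM=\K^{1/2}\PP\PP^T\K^{1/2}$, the matrix $\MM'=\K-\MM$ is SPSD, and the error equals $\trace((\eye-\Pj)\K)$. With $\EE=\UU_r\UU_r^T$, the hypothesis gives
\begin{equation}\label{eq:head}
\EE\K\EE\preceq\beta^{-1}\EE\MM\EE,\qquad \EE\MM'\EE\preceq(\beta^{-1}-1)\EE\MM\EE .
\end{equation}
In particular, $\Pj$ has rank $r$.

Let $\ee_i$ and $\ff_i$, $1\leq i\leq r$, be the principal vectors of the ranges of $\EE$ and $\Pj$, and put $s_i=1-\langle\ee_i,\ff_i\rangle^2$. The pairs $\ee_i,\ff_i$ lie in mutually orthogonal planes. (If $\ee_i=\ff_i$, pad the feature vectors with a zero coordinate and use it to complete the plane.) Both projectors vanish on the orthogonal complement of these planes.

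Call a symmetric matrix $\YY$ \emph{admissible} if it leaves each plane invariant, has nonpositive trace on each plane, satisfies $\ff_i^T\YY\ff_i\leq0$ for all $i$, and is negative semidefinite on the complement. We claim that then
\begin{equation}\label{eq:adm}
\trace(\YY\MM)\leq0 .
\end{equation}
Let $\bg_i$ be a unit vector in the $i$th plane orthogonal to $\ff_i$. Since $\Pj\ff_i=\ff_i$ and $\Pj\bg_i=0$, we have $\ff_i^T\MM\bg_i=0$ and $0\leq\bg_i^T\MM\bg_i\leq\ff_i^T\MM\ff_i$. With $y_i=-\ff_i^T\YY\ff_i\geq0$, we also have $\bg_i^T\YY\bg_i\leq y_i$. Therefore $\trace(\YY\MM)\leq\sum_iy_i(\bg_i^T\MM\bg_i-\ff_i^T\MM\ff_i)\leq0$.

For the first bound, let $a_i=s_i/(1-\beta+\beta s_i)\in[0,1]$ and $\HH=\sum_ia_i\ee_i\ee_i^T$. Then
\begin{equation}\label{eq:dom}
\eye-\Pj\preceq\HH+\beta^{-1}(\eye-\EE).
\end{equation}
This is clear on the complement and on planes with $s_i=0$. On any other plane, use an orthonormal basis starting with $\ee_i$. The left side is $\bg_i\bg_i^T$, where $\bg_i$ has squared coordinates $s_i$ and $1-s_i$, and the right side is $\diag(a_i,\beta^{-1})$. So \eqref{eq:dom} follows from the Cauchy--Schwarz inequality and $s_i/a_i+\beta(1-s_i)=1$.

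The matrix
\[
\YY=(\eye-\Pj)+(\beta^{-1}-1)\HH-\beta^{-1}(\eye-\EE)
\]
is admissible. Indeed, it equals $(1-\beta^{-1})\eye$ on the complement, its trace on the $i$th plane is $(\beta^{-1}-1)(a_i-1)$, and $\beta\,\ff_i^T\YY\ff_i=(1-\beta)a_i(1-s_i)-s_i\leq0$. Consequently,
\begin{align*}
\trace((\eye-\Pj)\K)
&\overset{(i)}{\leq}\trace((\eye-\Pj)\MM)+\trace(\HH\MM')+\beta^{-1}\trace((\eye-\EE)\MM')\\
&\overset{(ii)}{\leq}\trace(\YY\MM)+\beta^{-1}\trace((\eye-\EE)\K)\overset{(iii)}{\leq}\tau/\beta,
\end{align*}
where (i) uses \eqref{eq:dom}, (ii) uses \eqref{eq:head}, and (iii) uses \eqref{eq:adm}.

For the second bound, the matrix $\EE(\eye-\Pj)\EE-(\eye-\EE)$ is admissible: it equals $-\eye$ on the complement, its trace on the $i$th plane is $s_i-1$, and its quadratic form at $\ff_i$ is $-s_i^2$. Splitting $\K=\EE\K\EE+(\K-\Kr)$ and using \eqref{eq:head} and \eqref{eq:adm}, we get
\[
\trace((\eye-\Pj)\K)\leq\tau+\beta^{-1}\trace(\EE(\eye-\Pj)\EE\MM)\leq\tau+\beta^{-1}\trace((\eye-\EE)\MM)=\tau+\tau_\PP/\beta.\qedhere
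\]
\end{proof}

\begin{remark}\label{rmk:uniform}
Let $\chi$ be $n/r$ times the largest squared row norm of $\UU_r$, and sample $m\geq8\chi r\ln(r/\varepsilon)$ columns uniformly without replacement. By the matrix Chernoff bound \cite[Theorem 2.2]{Tropp}, the choice $\beta=m/(2n)$ fails with probability at most $re^{-m/(8\chi r)}\leq\varepsilon$. The mean of $\tau_\PP$ is $m\tau/n$. By Markov's inequality, the error ratio is thus at most $1+2/\varepsilon$ with probability at least $1-2\varepsilon$. Gittens and Mahoney \cite{GM} obtained a bound of this form without rank reduction. So the large ratios below can occur only for coherent matrices.
\end{remark}

We now turn to lower bounds. Both constructions start from the nearly dependent vectors that show the factor $r+1$ to be tight for $m=r$ in \cite{DRVW}. The new ingredient is to split one vector into many short copies, as in Example \ref{exa}.

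\begin{thm}[No choice of columns repairs standard Nystr\"om]\label{thm:lower}
Let $1\leq r\leq m<n$ and $\varepsilon>0$. There is an $n\times n$ SPSD matrix $\K$ of rank $r+1$ such that every choice of at most $m$ columns gives
\[
\frac{\|\K-\Gn\|_2}{\lambda_{r+1}(\K)}\geq(1-\varepsilon)\max\Big\{\min\Big\{r,\frac nm\Big\},\;\frac{r+1}{(1+rm/n)^2}\Big\}.
\]
\end{thm}
\begin{proof}
Let $\VV=[\vv_0,\ldots,\vv_r]$ be an invertible square matrix. As feature vectors take $\vv_1,\ldots,\vv_r$ and $n-r$ copies of $\vv_0/\sqrt{n-r}$. The nonzero eigenvalues of $\K$ are those of $\VV^T\VV$. Any selection gives $\MM=\VV\DD\VV^T$, where $\DD=\diag(w_0,\ldots,w_r)$ and $w_1,\ldots,w_r$ are nonnegative integers. If these integers are all positive, then
\begin{equation}\label{eq:w0}
w_0\leq\frac{m-r}{n-r}\leq\frac mn .
\end{equation}
For large $L$, put $\BB_k=L(\eye-\JJ_k/k)+\JJ_k/k$. Its smallest eigenvalue is $1$, and $\BB_k^{-1}\to\JJ_k/k$ as $L\to\infty$.

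\emph{First bound.} Fix $1<\omega<n/m$ and let $\VV^T\VV=[\omega]\oplus\BB_r$, so that $\lambda_{r+1}(\K)=1$. Suppose that $w_i=0$ for some $i\geq1$. Apply \eqref{eq:test} to a vector orthogonal to all $\vv_l$ with $l\neq i$. The error is at least $1/(\BB_r^{-1})_{ii}$, which tends to $r$. Otherwise, the span of $\vv_1,\ldots,\vv_r$ is an invariant subspace on which $\MM\succeq\eye$. The remaining eigenvector $\vv_0$ has eigenvalue $w_0\omega<1$ by \eqref{eq:w0}. Hence $\Pj\vv_0=0$, and the error is at least $\omega$. Now take $L$ large and $\omega$ close to $n/m$.

\emph{Second bound.} Let $\VV^T\VV=\BB_{r+1}$, so that again $\lambda_{r+1}(\K)=1$. There are finitely many possible $\DD$. It therefore suffices to fix $\DD$ and to bound the limit of the error along any sequence $L\to\infty$ on which it converges. At most one $w_i$ vanishes, since otherwise $\rank(\Gn)<r$ and the error is at least $\lambda_r(\K)=L$.

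Let $\bg$ be a unit eigenvector of $\MM$ with $\Pj\bg=0$, and put $\qq=\VV^T\bg$. By \eqref{eq:test}, the error is at least $\|\qq\|_2^2$. The normalization and the eigenvalue equation read
\[
\qq^T\BB_{r+1}^{-1}\qq=1,\qquad\DD\qq=(\qq^T\DD\qq)\,\BB_{r+1}^{-1}\qq .
\]
Pass to a subsequence on which $\qq$ converges. In the limit, $(\sum_iq_i)^2=r+1$, and $w_iq_i$ does not depend on $i$. If one $w_i$ vanishes, then $\qq$ is supported on that index and $\|\qq\|_2^2=r+1$. If none does, then \eqref{eq:w0} gives
\[
q_0^2=\frac{r+1}{(\sum_iw_0/w_i)^2}\geq\frac{r+1}{(1+rm/n)^2}.\qedhere
\]
\end{proof}

\begin{cor}[The worst-case ratio]\label{cor:rho}
For $1\leq r\leq m<n$,
\[
\max\Big\{\min\Big\{r,\frac nm\Big\},\frac{r+1}{(1+rm/n)^2}\Big\}\leq\rho(n,m,r)\leq\min\Big\{r+1,\frac{n}{(\sqrt m-\sqrt{r-1})^2}\Big\}.
\]
In particular, let $r$ be fixed, $n\to\infty$ and $m/n\to\theta$. Then $\rho\to r+1$ if $\theta=0$, and $\rho\to1/\theta$ if $\theta\geq1/r$. For $0<\theta<1/r$, eventually $r\leq\rho\leq r+1$.
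\end{cor}
\begin{proof}
The lower bound is Theorem \ref{thm:lower}. With $r$ columns nothing is truncated, so Lemma \ref{lem:known}(a) gives $\rho\leq r+1$. The other upper bound is Theorem \ref{thm:upper} with the columns from Lemma \ref{lem:known}(b).
\end{proof}

\begin{remark}\label{rmk:modified}
The limit $1/\theta$ shows that the bound $\tau/\beta$ in Theorem \ref{thm:upper} cannot be improved by a constant factor. Note also that if $\rank(\K)=r+1$, then any $r+1$ linearly independent columns give $\CC\WW^\dagger\CC^T=\K$, and so $\Go=\Kr$. For $m>r$, the loss in Theorem \ref{thm:lower}, and in Theorem \ref{thm:gauss} below, is therefore caused by the rank reduction alone.
\end{remark}

\section{Extension to Out-of-Sample Landmark Points}\label{sec:out}
The matrices in Theorem \ref{thm:lower} have very uneven diagonals, whereas Gaussian kernel matrices have unit diagonal. Moreover, out-of-sample landmark points offer $mp$ continuous parameters, which might be expected to act as a substitute for weights. We show that neither difference rescues the standard method.

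\begin{thm}[Out-of-sample landmark points do not repair it either]\label{thm:gauss}
Let $\kappa$ be a Gaussian kernel on $\R^p$ with $p\geq3$, and let $1\leq r\leq m<n$ and $\varepsilon>0$. There are $n$ data points, with $\rank(\K)=r+1$, such that every choice of at most $m$ landmark points in $\R^p$ gives
\[
\frac{\|\K-\Gn\|_2}{\lambda_{r+1}(\K)}\geq(1-\varepsilon)\min\Big\{r-14,\;\frac{n}{4m}\Big\}.
\]
\end{thm}

The data will be a grid shrunk by a factor $\delta\to0$. It is well known that in this flat limit the Gaussian kernel is governed by polynomial interpolation \cite{dBR,Schaback,BU}. We use grids that are cut out by equations of low degree but need polynomials of high degree for interpolation. A landmark point off such a grid would create a direction of larger variance than one that the method must keep.

\subsection{Grids and Polynomials}
After rescaling, $\kappa(\x,\z)=\exp(-\|\x-\z\|_2^2/2)$. We work in its reproducing kernel Hilbert space, where $\langle h,\Phi(\z)\rangle=h(\z)$. For a polynomial $f$, write $\hat f(\x)=f(\x)e^{-\|\x\|_2^2/2}$. The functions $h_\alpha=\widehat{\x^\alpha}$, for multi-indices $\alpha\in\mathbb{N}_0^p$, are orthogonal with $\|h_\alpha\|^2=\alpha!$, and
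\[
\Psi(\z):=e^{\|\z\|_2^2/2}\Phi(\z)=\sum_\alpha\z^\alpha h_\alpha/\alpha! .
\]

For each coordinate $l$, fix distinct nodes $t_{l,0},t_{l,1},\ldots$. Define grid points and Newton polynomials by
\[
\y_\alpha=(t_{1,\alpha_1},\ldots,t_{p,\alpha_p}),\qquad N_\alpha(\x)=\prod_l\prod_{i<\alpha_l}(x_l-t_{l,i}).
\]
Let $\cA$ be a downward closed set of $r+1$ multi-indices. A \emph{corner} is a minimal multi-index outside $\cA$; there is one on each coordinate axis. We call $\cA$ \emph{rigid} if it has a unique element $\sigma$ of largest degree $s=|\sigma|$, and every corner has degree at most $s-2$. Assume this from now on.

Put $\cY=\{\y_\alpha:\alpha\in\cA\}$. Let $\cP$ be the span of the monomials $\x^\alpha$ with $\alpha\in\cA\setminus\{\sigma\}$. It has dimension $r$, and its members have degree at most $s-1$. The tensor product divided difference of order $\sigma$ is $f\mapsto\sum_{\alpha\in\cA}c_\alpha f(\y_\alpha)$, where
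\begin{equation}\label{eq:c}
c_\alpha=\prod_l\;\prod_{i\leq\sigma_l,\;i\neq\alpha_l}(t_{l,\alpha_l}-t_{l,i})^{-1}\quad\text{for }\alpha\leq\sigma,
\end{equation}
and $c_\alpha=0$ otherwise. It annihilates polynomials of degree less than $s$ and maps $N_\sigma$ to $1$. We need three facts.
\begin{enumerate}
\item[(F1)] \emph{Evaluation on $\cY$ maps $\cP$ bijectively onto the hyperplane $c^\perp$.} The $N_\alpha$ with $\alpha\in\cA\setminus\{\sigma\}$ form a basis of $\cP$, and $N_\alpha(\y_{\alpha'})\neq0$ exactly when $\alpha\leq\alpha'$. So evaluation is injective, and the dimensions agree.
\item[(F2)] \emph{The common zero set of the $N_\gamma$, over all corners $\gamma$, is $\cY$.} Given $\x$, let $\alpha_l$ be the index of the node equal to $x_l$, or $\infty$ if there is none. Then $N_\gamma(\x)\neq0$ exactly when $\gamma\leq\alpha$. Such a corner exists exactly when $\alpha\notin\cA$.
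\item[(F3)] \emph{Let $\alpha,\alpha'\leq\sigma$ be distinct. A nonzero $f\in\cP$ that vanishes on $\cY\setminus\{\y_\alpha,\y_{\alpha'}\}$ has degree exactly $s-1$.} By (F1), $f(\y_\alpha)\neq0$. Multiply $f$ by an affine function that vanishes at $\y_{\alpha'}$ but not at $\y_\alpha$. The product has a nonzero divided difference, so its degree is at least $s$.
\end{enumerate}

\subsection{Rigidity in the Flat Limit}
\begin{lem}\label{lem:rigid}
Let $\cA$ be rigid, and fix $m$ and positive integers $n_\alpha$, $\alpha\in\cA$. Let the data consist of $n_\alpha$ copies of each $\delta\y_\alpha$. Let $R_\delta$ be the infimum of $\|\K-\Gn\|_2/\lambda_{r+1}(\K)$ over all choices of at most $m$ landmark points in $\R^p$. Then
\begin{equation}\label{eq:rigid}
\liminf_{\delta\to0}R_\delta\geq\Big(\sum_{\alpha\leq\sigma}\frac{c_\alpha^2}{n_\alpha}\Big)\min_u\sum_{\alpha\leq\sigma}\frac{n_\alpha u_\alpha^2}{c_\alpha^2}.
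\end{equation}
The minimum is over the probability vectors $(u_\alpha)_{\alpha\leq\sigma}$ that are either coordinate vectors, or proportional to $(c_\alpha^2/w_\alpha)$ for positive integers $w_\alpha$ with sum at most $m$.
\end{lem}
\begin{proof}
We may assume that the left side is finite. Take a sequence $\delta\to0$, with landmark points $\z_j$ depending on $\delta$, along which the ratio converges to it. We pass to subsequences freely, and in particular fix the number of landmark points. Let $\MM$ and $\Pj$ be as in Lemma \ref{lem:feature}, and put $\mu=\lambda_r(\MM)$. We have $\|\MM\|_2\leq m$ and $\langle h,\MM g\rangle=\sum_jh(\z_j)g(\z_j)$. For every $h$, and every $g$ with $\Pj g=0$,
\begin{equation}\label{eq:order}
\mu\|\Pj h\|^2\leq\sum_jh(\z_j)^2,\qquad\sum_jg(\z_j)^2\leq\mu\|g\|^2 .
\end{equation}

\emph{Step 1: the limit of $\Pj$.} For $\alpha\in\cA$, let $d_\alpha$ be the divided difference of $\Psi$ of order $\alpha$ on the scaled grid. It is $\delta^{-|\alpha|}$ times a fixed linear combination of the values of $\Psi$ on $\delta\cY$. Since $\Psi$ is smooth, $d_\alpha\to h_\alpha/\alpha!$.

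The number $\lambda_{r+1}(\K)$ is the smallest eigenvalue of the Gram matrix of the vectors $\sqrt{n_\alpha}\,\Phi(\delta\y_\alpha)$. The combination $\sum_\alpha c_\alpha\Psi(\delta\y_\alpha)=\delta^sd_\sigma$ gives the Rayleigh quotient bound
\begin{equation}\label{eq:lam}
\lambda_{r+1}(\K)\leq\frac{(1+o(1))\,\delta^{2s}}{\sigma!\sum_\alpha c_\alpha^2/n_\alpha}.
\end{equation}
The ratio is bounded, so the diagonal entries of $\K-\Gn$ are $\order(\delta^{2s})$. That is,
\begin{equation}\label{eq:res}
\|(\eye-\Pj)\Phi(\delta\y_\alpha)\|=\order(\delta^s)\qquad(\alpha\in\cA).
\end{equation}
For $\alpha\in\cA\setminus\{\sigma\}$ we get $(\eye-\Pj)d_\alpha=\order(\delta^{s-|\alpha|})$, and hence $(\eye-\Pj)h_\alpha\to0$. These are $r$ orthogonal functions, and $\rank(\Pj)\leq r$. Thus $\Pj$ eventually has rank $r$, so that $\mu>0$, and $\Pj$ converges in norm to the projector $\Pj_0$ onto $\hat\cP=\{\hat f:f\in\cP\}$.

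\emph{Step 2: test polynomials.} Let $\gamma$ be a corner or $\sigma$. The polynomial $\delta^{|\gamma|}N_\gamma(\x/\delta)$ tends to $\x^\gamma$, and $\Pj_0h_\gamma=0$. By Step 1, $\Pj$ maps $\hat\cP$ onto the range of $\Pj$ with a uniformly bounded inverse. So we can add an element of $\cP$ tending to zero and obtain a polynomial $g_\gamma\to\x^\gamma$ with $\Pj\hat g_\gamma=0$.

By \eqref{eq:res}, $g_\gamma=\order(\delta^s)$ on $\delta\cY$. The same is true of $\delta^{|\gamma|}N_\gamma(\x/\delta)$, which vanishes there if $\gamma$ is a corner. Since $\cP$ is invariant under dilations, (F1) gives
\begin{equation}\label{eq:g}
g_\gamma(\delta\zz)=\delta^{|\gamma|}N_\gamma(\zz)+\delta^sf_\gamma(\zz),
\end{equation}
where $f_\gamma\in\cP$ has bounded coefficients.

\emph{Step 3: all landmark points tend to the origin.} Fix $\pi\in\cA$ with $|\pi|=s-1$. As $s\geq3$, we have $3\pi\notin\cA$. Thus $(\eye-\Pj)h_\pi\to0$ and $\Pj h_{3\pi}\to0$. Because $\MM$ is bounded and commutes with $\Pj$,
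\[
\sum_j\z_j^{4\pi}e^{-\|\z_j\|_2^2}=\langle h_\pi,\MM h_{3\pi}\rangle\to0 .
\]
The $j$th term on the left is at least $h_\pi(\z_j)^4$. So $h_\pi(\z_j)\to0$ for all $j$, and $\mu\to0$ by \eqref{eq:order}. The second inequality in \eqref{eq:order} implies $\|(\eye-\Pj)\Phi(\z_j)\|^2\leq\mu$, and therefore $\|\Pj_0\Phi(\z_j)\|\to1$. On the other hand,
\[
\|\Pj_0\Phi(\z)\|^2\leq e^{-\|\z\|_2^2}\sum_{i<s}\|\z\|_2^{2i}/i!,
\]
and the right side decreases strictly from $1$ as $\|\z\|_2$ grows. Hence $\z_j\to0$. From \eqref{eq:order} we now also get
\begin{equation}\label{eq:gz}
g_\gamma(\z_j)=\order(\sqrt\mu).
\end{equation}

\emph{Step 4: they collapse onto the grid.} Let $\eta=\max\{\delta,\max_j\|\z_j\|_2\}$, which tends to $0$, and put $\zz_j=\z_j/\delta$. Taking $h=h_\pi$ in \eqref{eq:order} gives $\sqrt\mu=\order(\eta^{s-1})$. Also $\delta^sf_\gamma(\zz_j)=\order(\delta\eta^{s-1})$. By \eqref{eq:g} and \eqref{eq:gz}, every corner $\gamma$ satisfies
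\[
\delta^{|\gamma|}N_\gamma(\zz_j)=\order(\eta^{s-1}).
\]
Suppose that $\eta/\delta\to\infty$. Then some coordinate of some $\z_j$ has size at least $\eta/\sqrt p$. For the corner on that axis, the left side has size at least a constant times $\eta^{|\gamma|}\geq\eta^{s-2}$, a contradiction.

So $\eta=\order(\delta)$, the $\zz_j$ are bounded, and $\sqrt\mu=\order(\delta^{s-1})$. Moreover, $N_\gamma(\zz_j)=\order(\delta)$ for every corner. By (F2), we may assume that each $\zz_j$ converges to a point of $\cY$. Let $w_\alpha$ be the number of indices $j$ with $\zz_j\to\y_\alpha$.

\emph{Step 5: at most one $w_\alpha$ with $\alpha\leq\sigma$ is zero.} Suppose that two of them are. For each of the other $r-1$ points of $\cY$, choose a representative: one of the $\zz_j$ converging to it, or the point itself if there is none. Let $\Delta$ be the largest distance from a $\zz_j$ to the representative of its limit.

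Since $\dim\cP=r$, some $f\in\cP$ with a unit coefficient vector vanishes at all representatives, and then $f(\zz_j)=\order(\Delta)$. By (F3), the limit of $f$ has degree $s-1$. Hence $\delta^{s-1}f(\x/\delta)$ tends to a nonzero element of $\cP$. Using this polynomial in \eqref{eq:order} gives $\sqrt\mu=\order(\delta^{s-1}\Delta)$. In particular $\Delta>0$, so $\Delta=\|\zz_j-\zz_{j'}\|_2$ for two landmark points with a common limit $\y\in\cY$.

By \eqref{eq:g} and \eqref{eq:gz}, for each corner $\gamma$ the polynomial $N_\gamma+\delta^{s-|\gamma|}f_\gamma$ is $\order(\delta\Delta)$ at both points. Subtract the two values, divide by $\Delta$, and pass to the limit. The unit vector $\boldsymbol\xi=\lim(\zz_j-\zz_{j'})/\Delta$ then satisfies $\langle\nabla N_\gamma(\y),\boldsymbol\xi\rangle=0$. For the corner on the $l$th axis, $N_\gamma$ depends only on $x_l$ and has a simple zero at $y_l$. Thus $\xi_l=0$ for every $l$, a contradiction.

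\emph{Step 6: the limiting equations.} Put $g=\hat g_\sigma$ and $q_\alpha=N_\sigma(\y_\alpha)+\lim f_\sigma(\y_\alpha)$. Then $\sum_\alpha c_\alpha q_\alpha=1$, and $\langle g,\MM g\rangle=\order(\delta^{2s})$ by \eqref{eq:g}. Since $\Pj g=0$, we have $\Pj\MM g=0$ and $\|\MM g\|^2\leq\mu\langle g,\MM g\rangle$. For $\alpha'\in\cA\setminus\{\sigma\}$, it follows that
\[
|\langle h_{\alpha'},\MM g\rangle|\leq\|(\eye-\Pj)h_{\alpha'}\|\,\|\MM g\|=o(\delta^{2s-1}).
\]
Evaluating at the landmark points gives
\[
\langle h_{\alpha'},\MM g\rangle=\delta^{s+|\alpha'|}\Big(\sum_{\alpha\in\cA} w_\alpha q_\alpha\y_\alpha^{\alpha'}+o(1)\Big).
\]
As $|\alpha'|\leq s-1$, the sum vanishes. By (F1), there is a scalar $t$ with $w_\alpha q_\alpha=tc_\alpha$ for all $\alpha\in\cA$.

Put $u_\alpha=c_\alpha q_\alpha$ for $\alpha\leq\sigma$; these numbers sum to $1$. If one $w_\alpha$ with $\alpha\leq\sigma$ vanishes, then $t=0$, and $u$ is a coordinate vector by Step 5. Otherwise $u_\alpha=tc_\alpha^2/w_\alpha$. Finally, $\|g\|^2\to\sigma!$, so \eqref{eq:test} gives
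\[
\|\K-\Gn\|_2\geq(1+o(1))\frac{\delta^{2s}}{\sigma!}\sum_{\alpha\leq\sigma}\frac{n_\alpha u_\alpha^2}{c_\alpha^2}.
\]
Together with \eqref{eq:lam}, this proves \eqref{eq:rigid}.
\end{proof}

\subsection{Choice of the Grid}
\begin{proof}[Proof of Theorem \ref{thm:gauss}]
The ratio is always at least $1$, so assume $r\geq16$ and $n>4m$. Write $r+1=8k+e$ with $k\geq2$ and $0\leq e\leq7$. Let $\sigma=(2k-1,3,0,\ldots,0)$, so that $s=2k+2$. Let $\cA$ consist of the $8k$ multi-indices $\alpha\leq\sigma$, together with $e$ multi-indices of lowest degree among those of the form $(\alpha_1,\alpha_2,\alpha_3,0,\ldots,0)$ with $\alpha_3\geq1$. The added multi-indices have degree at most $3$, and $\cA$ is downward closed. The corner $(2k,0,\ldots,0)$ has degree $s-2$, and all other corners have degree at most $4\leq s-2$. So $\cA$ is rigid.

We place the nodes in close pairs. Given $b_1,\ldots,b_k>0$ and a small $\vartheta>0$, take the $2k$ nodes
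\[
i\quad\text{and}\quad i+\vartheta\,b_i^{-1}\prod_{i'\neq i}(i-i')^{-2},\qquad1\leq i\leq k .
\]
At both nodes of the $i$th pair, the univariate factor in \eqref{eq:c} has absolute value $(b_i+o(1))/\vartheta$ as $\vartheta\to0$. Use $k$ such pairs in the first coordinate, and two pairs with $b_1=b_2$ in the second. The right side of \eqref{eq:rigid} is a continuous, scale invariant function of $(c_\alpha^2)_{\alpha\leq\sigma}$. At an arbitrarily small loss, we may therefore evaluate it with
\[
c_\alpha^2=\frac{\ell m}{64}\ \text{ at $8$ \emph{heavy} points},\qquad c_\alpha^2=1\ \text{ at the other $\ell=8k-8$ \emph{light} points}.
\]
Here the heavy points are those whose first coordinate lies in the first pair. Note that $\ell\geq r-14$.

Give multiplicity one to the $r-7$ points of $\cY$ that are not heavy. Split the remaining $n-r+7$ data points as evenly as possible among the heavy ones. With $\nu=n/m-1>1$, each heavy point has $n_\alpha\geq(n-r)/8\geq\nu m/8$.

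The first factor in \eqref{eq:rigid} is at least $\ell$. If $u$ is the coordinate vector of a light point, the second factor is $1$, and the product is at least $r-14$.

In all other cases, the heavy points carry a mass $v\geq1/2$ of $u$. This is clear for coordinate vectors. If $u$ is proportional to $(c_\alpha^2/w_\alpha)$, it follows from
\[
\sum_{\text{heavy}}\frac{c_\alpha^2}{w_\alpha}\geq\frac{\ell m}{64}\cdot\frac{8^2}{m}=\ell\geq\sum_{\text{light}}\frac{c_\alpha^2}{w_\alpha}.
\]
By the Cauchy--Schwarz inequality within each group, the product is then at least
\[
\ell\Big(\frac{\nu m}{8}\cdot\frac{64}{\ell m}\cdot\frac{v^2}{8}+\frac{(1-v)^2}{\ell}\Big)=\nu v^2+(1-v)^2\geq\frac{\nu+1}{4}=\frac{n}{4m}.
\]
Choosing first $\vartheta$ and then $\delta$ small enough completes the proof.
\end{proof}

\begin{remark}
If $r\geq15$ and $8$ divides $r+1$, the grid lies in the plane, and we can make all $c_\alpha^2$ nearly equal. Two sharper bounds then follow from \eqref{eq:rigid}, up to a factor $1-\varepsilon$.

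First, let $m=r$ and give all points multiplicity one. Only coordinate vectors $u$ occur, and the ratio is at least $r+1$. So the factor in Lemma \ref{lem:known}(a) is tight for the planar Gaussian kernel, even with out-of-sample landmark points.

Second, for any $m$, give one point multiplicity $n-r\geq(1+rm)^2$ and the others multiplicity one. Unless $u$ is a coordinate vector, it has mass at least $1/(1+rm)$ at that point. In either case the ratio is at least $r$.
\end{remark}

\begin{remark}
Repeated data points are only a convenience. The projector $\Pj$ does not depend on the data, so the error is continuous in the data points, uniformly over all landmark points. The lower bound on the error ratio therefore survives a small perturbation that makes the data points distinct.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have shown that the choice of landmark points cannot compensate for the rank reduction in the standard Nystr\"om method. In the worst case, the best $o(n)$ columns are asymptotically no better than the best $r$ columns, and a fraction $\theta\geq1/r$ of the columns gives the limiting ratio $1/\theta$. For the Gaussian kernel with arbitrary landmark points, the same behavior holds up to absolute constants. These are worst-case statements, and Remark \ref{rmk:uniform} shows that incoherent matrices behave better. We have not determined the exact limit of $\rho$ within $[r,r+1]$ for $0<\theta<1/r$, nor the best constants in place of $14$ and $4$ in Theorem \ref{thm:gauss}.

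\end{document}
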